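\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\gb}{\bar{\bm g}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
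\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\title{Identification of structural vector autoregressive models with latent confounders: between Cholesky and LU decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A recursive structural vector autoregressive (SVAR) model with $k$ variables is identified by a Cholesky decomposition if its innovations are uncorrelated. If their covariance is unrestricted, it needs $k(k-1)/2$ further zero restrictions. We study what is needed when the correlation comes from $q$ latent confounders. For every $q$, we find the exact order condition, which joins the Cowles Commission condition, the counting rule for orthogonal shocks and the Ledermann bound of factor analysis. It is necessary for every pattern of zeros, and it is sufficient for generic finite identification when different equations exclude different lags. For simultaneous models of this kind we also characterize generic global identification. For one confounder, we give necessary and sufficient conditions for both finite and global identification under every recursive pattern of zeros. This settles the identification problem for Gaussian directed acyclic graphs with one latent source. Finally, $q+1$ excluded lags identify a recursive model with any number $k\ge2q+1$ of variables, and $q$ do not. The resulting estimators have a closed form and are asymptotically normal.
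\end{abstract}

\section{Introduction}\label{sec:intro}
A structural vector autoregressive (SVAR) model for a $k$-dimensional series has the form
\begin{equation}\label{eq:svar}
\bm Y_t=\bm\mu+\bm A_0\bm Y_t+\sum_{s=1}^p\bm A_s\bm Y_{t-s}+\bm v_t,\quad t\in\Z .
\end{equation}
The first two moments of the series determine only the reduced form. The number of restrictions needed to recover $\bm A_0,\ldots,\bm A_p$ depends on what is assumed about $\Var[\bm v_t]$, and two extreme cases are well understood. If this matrix is unrestricted, every equation needs $k-1$ independent restrictions \citep{KRL}. If it is diagonal, half as many suffice. \citet{RWZ} showed that exact identification then corresponds to $0,1,\ldots,k-1$ restrictions on the $k$ equations, subject to a non-redundancy condition pointed out by \citet{BK}. For triangular $\bm A_0$, the diagonal case is solved by the Cholesky decomposition. The unrestricted case was treated by \citet{SF}, who put $k(k-1)/2$ zeros on the lag coefficients and obtain $\bm A_0$ from an LU decomposition.

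Their reason for giving up a diagonal covariance is contemporaneous confounding:
\begin{equation}\label{eq:conf}
\bm v_t=\bL\bm W_t+\bm u_t ,
\end{equation}
where $\bm W_t\in\R^q$ is unobserved and $\bm u_t$ has uncorrelated components. Their motivating example has $q=1$, and their simulations have $q=2$. The LU method, however, makes no use of \eqref{eq:conf}. With twenty variables it requires $190$ zeros on the lags, even if only one common cause has been omitted. We ask how many zeros are needed against $q$ confounders, and where they must be placed.

Partial answers come from several areas. Triangular systems with an omitted factor were studied by \citet{Cham}, and zero restrictions on covariances by \citet{HT}. When the coefficients are known, the question reduces to factor analysis, where the bound of \citet{Led} governs generic local and global identification \citep{Sha,BtB}. For one confounder and a general directed acyclic graph, \citet{SW} gave sufficient conditions. \citet{LDH} gave a more general sufficient condition and a separate necessary one, and their computations show that neither is a characterization. The criterion of \citet{BDSW} allows several latent variables, but it is again only sufficient. \citet{Miao} combine a factor model for multiple treatments with auxiliary variables, and \citet{Reale} study lag exclusions in SVAR models without confounders.

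In this study, we prove three results.
\begin{itemize}
\item Theorem \ref{thm:order} gives the exact order condition for every $q$. Let $n_i$ be $k$ minus the number of independent restrictions on equation $i$. Unless all $n_i$ equal one, the partial sums of the decreasingly ordered $n_i$ must not exceed those of
\[
k-q,\ k-q-1,\ \ldots,\ 1,\ 0,\ \ldots,\ 0 .
\]
When different equations exclude different lags, this is also sufficient for finitely many solutions. For simultaneous models of this kind, we determine exactly when the solution is unique.
\item Theorem \ref{thm:one} solves the recursive case with $q=1$ completely. It characterizes finite and global identification for arbitrary zeros in $\bm A_0,\ldots,\bm A_p$. Its first part closes the gap left by \citet{LDH}. The key step is a change of variables that turns the identification problem into a sparse polynomial system with generic coefficients.
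\item Theorem \ref{thm:est} shows that $q+1$ steps of the LU decomposition, followed by a Cholesky decomposition, recover a recursive model with $k\ge2q+1$. No scheme with fewer excluded lags does so.
\end{itemize}
All results concern identification from the first two moments. We do not characterize arbitrary patterns when $q\ge2$.

Section \ref{sec:model} introduces the model and an example. Section \ref{sec:main} states the results, Section \ref{sec:ex} applies them, and Section \ref{sec:proofs} contains the proofs. The published theorems on which the proofs rely are stated in the Appendix.

\section{SVAR models with latent confounders}\label{sec:model}
\subsection{Model setup}
Consider \eqref{eq:svar} and \eqref{eq:conf} with $0\le q<k$. The pairs $(\bm W_t,\bm u_t)$ are i.i.d.\ with mean zero, $\bm W_t$ and $\bm u_t$ are uncorrelated, $\Var[\bm W_t]=\bm I_q$, and $\Var[\bm u_t]=\bm D$ is diagonal and positive definite. The diagonal of $\bm A_0$ is zero. Put
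\[
\bm A=(\bm\mu,\bm A_1,\ldots,\bm A_p),\quad \bm F=(\bm I_k-\bm A_0,\,-\bm A),\quad
\bm Q=(\bm I_k-\bm A_0)^{-1},
\]
and $\bO=\bm D+\bL\bL^\top$. The reduced form has coefficient matrix $\bm B=\bm Q\bm A$ and innovation covariance $\bS=\bm Q\bO\bm Q^\top$.

A \emph{pattern} specifies, for each equation $i$, a set $Z_i\not\ni i$ of columns $c$ with $F_{ic}=0$. It is \emph{recursive} if it makes $\bm A_0$ lower triangular. The parameter $\bt$ consists of the free entries of $\bm F$, the diagonal of $\bm D$, and $\bL\in\R^{k\times q}$. It ranges over the open semialgebraic set $\Theta$ on which $\bm D$ is positive definite, $\bm Q$ exists and the reduced form is stable. Two parameters are \emph{equivalent} if they give the same $(\bm B,\bS)$. For Gaussian innovations, this means that they give the same law.

\begin{defi}
The model is \emph{finitely identified} if, for almost every $\bt$, the parameters equivalent to $\bt$ have finitely many values of $\bm F$. It is \emph{globally identified} if, for almost every $\bt$, they all have the same $\bm F$.
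\end{defi}

Let
\[
V_i=\{\bm m\in\R^k:(\bm m^\top\bm F)_c=0\text{ for all }c\in Z_i\}
\]
be the space of combinations of equations that satisfy the restrictions on equation $i$. It contains the $i$th unit vector $\bm e_i$. Its dimension is almost everywhere equal to a constant $n_i\ge1$. The classical rank condition is $n_1=\cdots=n_k=1$, and it gives global identification for every $q$. The scheme of \citet{SF} satisfies it, whereas the Cholesky scheme has $n_i=i$.

\subsection{A motivational example}
\begin{eg}\label{eg:three}
Let $k=4$ and $q=1$, and let $\bm A_0$ be lower triangular with no other zeros. The LU method needs six zeros in $\bm A$. Each of the following patterns has four. Only the restricted columns of $\bm A$ are shown.
\[
\text{(a)}\ \begin{pmatrix}{*}&{*}\\{*}&{*}\\0&0\\0&0\end{pmatrix},\qquad
\text{(b)}\ \begin{pmatrix}{*}&{*}&{*}&{*}\\0&{*}&{*}&{*}\\{*}&0&{*}&{*}\\{*}&{*}&0&0\end{pmatrix},\qquad
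\text{(c)}\ \begin{pmatrix}{*}&{*}&{*}&{*}\\{*}&{*}&{*}&{*}\\0&0&{*}&{*}\\{*}&{*}&0&0\end{pmatrix}.
\]
In each case the numbers $n_i$ are $2,2,1,1$ in some order. We shall see that (a) is not finitely identified, that (b) is finitely but not globally identified, and that (c) is globally identified. Thus both the number and the placement of the zeros matter.
\end{eg}

\section{Identification and statistical inference}\label{sec:main}
\subsection{The order condition}
Put $d=k-q$ and order the $n_i$ as $n_{(1)}\ge\cdots\ge n_{(k)}$. Define
\[
\sigma_t=\sum_{j=1}^t\bigl\{\max(d+1-j,0)-n_{(j)}\bigr\},\quad t=1,\ldots,k .
\]
Let $\tau$ be the largest integer in $\{0,\ldots,d\}$ such that $n_{(j)}=d+1-j$ for all $j\le\tau$.

We call a pattern \emph{disjoint} if no column of $\bm A$ is excluded from two equations, and either all off-diagonal entries of $\bm A_0$ are free (the simultaneous case) or exactly those below the diagonal are free (the recursive case). With enough lags, disjoint simultaneous patterns realize every vector $(n_1,\ldots,n_k)\in\{1,\ldots,k\}^k$.

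\begin{thm}\label{thm:order}
Suppose that the classical rank condition fails, that is, $n_{(1)}\ge2$.
\begin{itemize}
\item[(i)] For every pattern, finite identification requires
\begin{equation}\label{eq:order}
\sigma_t\ge0,\quad t=1,\ldots,k .
\end{equation}
\item[(ii)] A disjoint pattern is finitely identified if and only if \eqref{eq:order} holds.
\item[(iii)] A disjoint simultaneous pattern is globally identified if and only if $\sigma_t>0$ for all $t>\tau$, or else $q=1$ and
\[
(n_{(1)},\ldots,n_{(k)})=(d,d-1,\ldots,3,1,1,1).
\]
\end{itemize}
\end{thm}

\begin{rem}\label{rem:order}
The first inequality in \eqref{eq:order} asks for at least $q$ restrictions on every equation. The last asks for at least
\[
\binom k2+kq-\binom q2
\]
restrictions in total. By (ii), no stronger necessary condition can be expressed in terms of the $n_i$.

For $q=0$ and $\sigma_k=0$, part (iii) is the rule of \citet{RWZ}. For $n_i\equiv1$, the inequality $\sigma_k\ge0$ is the Ledermann bound $(k-q)^2\ge k+q$. If $(k-q)^2\le k+q$, part (i) shows that the classical rank condition is necessary, and the number of zeros in the LU method cannot be reduced. For $q\ge2$, part (iii) shows that a disjoint simultaneous pattern with $n_{(1)}\ge2$ must be overidentified in order to be globally identified.
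\end{rem}

\subsection{One confounder and arbitrary zero restrictions}
Let $q=1$, and take any recursive pattern. Write each column of $\bm F$ as a word $\omega_1\cdots\omega_k$, with $0$ for a restricted entry and $*$ for any other entry, including the unit diagonal. Mark the first $*$ and every $0$ that comes after it. Two consecutive marked positions $a<z$ delimit a \emph{segment} $[a,z]$. Segments of different columns are counted separately.

The segment $[a,z]$ contains the \emph{links} $j=a,\ldots,z-1$, where link $j$ joins equations $j$ and $j+1$. Within the segment, link $j$ has \emph{type $x$} if $\omega_j=\omega_{j+1}$, and \emph{type $y$} otherwise.

Global identification requires one more construction. Let $\bm x_j,\bm y_j$, $j=1,\ldots,k-1$, be the standard basis of $\Z^{2k-2}$. Give link $j$ of a segment the vector
\begin{equation}\label{eq:steps}
\bm x_j,\ -\bm x_j,\ \bm y_j,\ -\bm y_j\quad\text{according as}\quad\omega_j\omega_{j+1}={*}{*},\ 00,\ {*}0,\ 0{*}.
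\end{equation}
The \emph{support} of the segment is the set of partial sums of these vectors, including $\bm0$. To the list of supports we add the $k-2$ fixed supports
\begin{equation}\label{eq:fixed}
\{\bm0,\ \bm y_{j-1}-\bm x_{j-1},\ \bm x_j+\bm y_j\},\quad j=2,\ldots,k-1 .
\end{equation}

\begin{defi}\label{def:elim}
Let $\cK$ be a sublattice of $\Z^{2k-2}$. Supports are \emph{independent modulo $\cK$} if one vector can be chosen from each so that the chosen vectors are linearly independent modulo the real span of $\cK$. A support is \emph{redundant} if $2k-2$ of the others are independent modulo $\{\bm0\}$. Let $\cK_0$ be the lattice generated by the redundant supports.

An \emph{elimination step} takes $h\ge1$ supports that are independent modulo $\cK$ and whose images in $\Z^{2k-2}/\cK$ can each be translated into one common set of $h+1$ points. It enlarges $\cK$ by the vectors of these supports.
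\end{defi}

An elimination step corresponds to solving $h$ linear equations in $h$ unknowns.

\begin{thm}\label{thm:one}
Let $q=1$ and $k\ge3$, and consider any recursive pattern.
\begin{itemize}
\item[(i)] The model is finitely identified if and only if one link can be chosen from each segment so that, in the resulting graph on $\{1,\ldots,k\}$, every connected component contains a link chosen with both types. This can be decided in deterministic polynomial time.
\item[(ii)] A finitely identified model is globally identified if and only if some sequence of elimination steps leads from $\cK_0$ to $\Z^{2k-2}$.
\end{itemize}
\end{thm}

If $\bm A$ is unrestricted, only the columns of $\bm I_k-\bm A_0$ have segments. The problem is then exactly that of a Gaussian directed acyclic graph with one latent source, as studied by \citet{LDH}.

\subsection{Estimation of the coefficients and impulse responses}
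We return to general $q$ and keep only $m$ of the $k$ restricted columns of the LU method. Subscripts $1$ and $2$ refer to the first $m$ and the last $k-m$ equations.

\begin{assumption}\label{ass:lu}
\begin{itemize}
\item[(i)] The pattern is recursive, and there are known columns $j_1,\ldots,j_m$ of $\bm A$ with $A_{ij_c}=0$ for $i>c$. At the true value, $A_{cj_c}\ne0$ for $c=1,\ldots,m$.
\item[(ii)] At the true value, $\bL_2$ has rank $q$, and $\bL_1$ has rank $q$ after the deletion of any one row.
\end{itemize}
\end{assumption}

Condition (ii) is of the type introduced by \citet{AR}. It holds for almost every $\bL$ when $q+1\le m\le k-q$. Define a map $f(\bm B,\bS)$ as follows.
\begin{enumerate}
\item Factor the columns $j_1,\ldots,j_m$ of $\bm B$ into a $k\times m$ unit lower-trapezoidal matrix times an upper-triangular matrix. Append $\bm e_{m+1},\ldots,\bm e_k$ to the first factor to obtain $\bm L$, and put $\bm S=\bm L^{-1}\bS\bm L^{-\top}$.
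\item Let $\bm\Pi$ be the orthogonal projection onto the eigenvectors of the $m-q$ smallest eigenvalues of $\bm S_{12}\bm S_{21}$. Let $\bm D^{\circ}$ be diagonal with entries $(\bm\Pi\bm S_{11})_{jj}/\Pi_{jj}$.
\item Let $\bm L^{\circ}$ be the unit lower-triangular Cholesky factor of
\[
\bm S_{22}-\bm S_{21}(\bm S_{11}-\bm D^{\circ}+\bm\Pi)^{-1}\bm S_{12},
\]
and put $f(\bm B,\bS)=\bm L\diag(\bm I_m,\bm L^{\circ})$.
\end{enumerate}
Let $\hat{\bm B}_T$ and $\hat\bS_T$ be the least squares estimators from $T$ observations, and set
\[
\hat{\bm Q}_T=f(\hat{\bm B}_T,\hat\bS_T),\quad\hat{\bm A}_{0T}=\bm I_k-\hat{\bm Q}_T^{-1},\quad\hat{\bm A}_T=\hat{\bm Q}_T^{-1}\hat{\bm B}_T .
\]
The structural impulse response at horizon $h$ is $\bm\Psi_h(\bm B)\bm Q$, where $\bm\Psi_h(\bm B)$ is the $h$th moving average matrix of the reduced form.

\begin{thm}\label{thm:est}
\begin{itemize}
\item[(i)] Under Assumption \ref{ass:lu}, $\bm Q=f(\bm B,\bS)$, and every equivalent parameter has the same $\bm F$. In particular, $m=q+1$ restricted columns give global identification whenever $k\ge2q+1$.
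\item[(ii)] If in addition $\bm v_t$ has finite fourth moments, then $\hat{\bm Q}_T$, $\hat{\bm A}_{0T}$, $\hat{\bm A}_T$ and $\bm\Psi_h(\hat{\bm B}_T)\hat{\bm Q}_T$ are $\sqrt T$-consistent and jointly asymptotically normal for each fixed $h$. The limit is unchanged if $q$ is replaced by the number of singular values of the estimate of $\bm S_{21}$ that exceed $T^{-1/4}$.
\item[(iii)] Let $q\ge1$ and $k\ge q+2$, and let exactly the entries of $\bm A_0$ below the diagonal be free. No pattern with zeros in at most $q$ columns of $\bm A$ is finitely identified. If $q+3\le k\le2q$, the same is true for $q+1$ columns.
\end{itemize}
\end{thm}

\section{Worked examples}\label{sec:ex}
\subsection{The placement of restrictions}
Consider Example \ref{eg:three}. In pattern (a), links $1$ and $3$ occur only with type $x$, and link $2$ only with type $y$. The model is therefore not finitely identified, although \eqref{eq:order} holds.

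In pattern (b), the supports of the segments are
\[
\{\bm0,\bm y_1\},\qquad\{\bm0,\bm x_1,\bm x_1+\bm y_2\},\qquad\{\bm0,\bm x_1,\bm x_1+\bm x_2,\bm x_1+\bm x_2+\bm y_3\},
\]
the last one twice. The choice $\bm y_1,\bm y_2,\bm x_2,\bm y_3$ connects all four equations and uses link $2$ with both types. Hence the model is finitely identified. There are six supports in $\Z^6$, so none is redundant. The first elimination step adds $\bm y_1$. A count of dimensions shows that any further step must contain the other three segments and the fixed support with $j=2$. It would then need a simplex in which $\bm x_2$ and $\bm y_2$ are edges leaving the same vertex and $\bm x_2+\bm y_2$ is also an edge. No such simplex exists, so the model is not globally identified.

In pattern (c), the second and third supports above each occur twice. The first pair adds $\bm x_1,\bm y_2$, and the second pair then adds $\bm x_2,\bm y_3$. The fixed supports now reduce to $\{\bm0,\bm y_1\}$ and $\{\bm0,\bm x_3\}$. The model is globally identified.

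For an example without lag restrictions, take the graph with edges $1\to3$, $2\to3$, $3\to4$ and $3\to5$. The sufficient condition of \citet{LDH} asks for an odd cycle in every component of the complement graph, and it fails because vertex $3$ is isolated there. The columns ${*}0{*}00$, $0{*}{*}00$ and $000{*}0$ allow the choice $\bm y_1,\bm y_2,\bm x_2,\bm x_4,\bm y_4$. Each of the components $\{1,2,3\}$ and $\{4,5\}$ has a link with both types, so the model is finitely identified.

\subsection{The number of restrictions}
Table \ref{tab} compares the numbers of zeros in $\bm A$ when $\bm A_0$ is free below the diagonal. The lower bound is $kq-\binom q2$, from Remark \ref{rem:order}.
\begin{table}[h]
\caption{Numbers of zero restrictions on $\bm A$}\label{tab}
\centering
\begin{tabular}{lcccccc}
\hline
&\multicolumn{3}{c}{$k=10$}&\multicolumn{3}{c}{$k=20$}\\
&$q=1$&$q=2$&$q=3$&$q=1$&$q=2$&$q=3$\\
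\hline\hline
LU method&45&45&45&190&190&190\\
Theorem \ref{thm:est} with $m=q+1$&17&24&30&37&54&70\\
Lower bound&10&19&27&20&39&57\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}
\subsection{Preliminary lemmas}
Throughout, ``generic'' means outside a proper algebraic subset.

\begin{lem}\label{lem:fibre}
Let $\alpha$ and $\beta$ be rational maps defined on $\Theta$. For almost every $\bt$, the set $\{\beta(\tilde\bt):\alpha(\tilde\bt)=\alpha(\bt)\}$ has the same dimension as $\mathrm d\beta(\ker\mathrm d\alpha)$. If $\mathrm d\alpha$ is generically injective and $\Theta_0$ is a semialgebraic null set, then $\alpha(\bt)\notin\alpha(\Theta_0)$ for almost every $\bt$.
\end{lem}
\begin{proof}
Let $a$ and $a+b$ be the generic ranks of $\mathrm d\alpha$ and $\mathrm d(\alpha,\beta)$. The constant rank theorem shows that the dimension is at least $b$. The image of $(\alpha,\beta)$ is semialgebraic of dimension $a+b$. Hence the values of $\alpha$ over which it has a fibre of dimension greater than $b$ form a semialgebraic set of dimension less than $a$. The preimage of any such set under $\alpha$ is null. This proves both claims, since $\dim\alpha(\Theta_0)<a$ in the second.
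\end{proof}

Let $\mathcal F_n$ be the set of $n\times n$ matrices that are the sum of a positive diagonal matrix and a positive semidefinite matrix of rank at most $q$. A parameter equivalent to $\bt$ has $\tilde{\bm F}=\bm M\bm F$, where $\bm M$ is nonsingular, its rows $\bm m_i^\top$ satisfy $\bm m_i\in V_i$, and
\begin{equation}\label{eq:M}
\bm M\bO\bm M^\top\in\mathcal F_k .
\end{equation}
Conversely, any such $\bm M$ near $\bm I_k$ gives an equivalent parameter after its rows are rescaled. It has $\tilde{\bm F}\ne\bm F$ exactly when $\bm M$ is not diagonal.

Let $\Sy_d$ be the space of symmetric $d\times d$ matrices, and write $\bm a\circ\bm b=\bm a\bm b^\top+\bm b\bm a^\top$. We call $\bm a\circ\bm a$ the square of $\bm a$. When $\bL$ has rank $q$, let $\bm G=(\bm g_1,\ldots,\bm g_k)$ be a $d\times k$ matrix with kernel $\col\bL$. For generic $\bL$ we may take $\bm G$ generic. Define
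\[
\cT:\bigoplus_{i=1}^k\bm DV_i\to\Sy_d,\qquad\cT(\bm h_1,\ldots,\bm h_k)=\sum_{i=1}^k\bm g_i\circ\bm G\bm h_i .
\]
We call $(\bm h_i)$ \emph{diagonal} if each $\bm h_i$ is a multiple of $\bm e_i$.

\begin{lem}\label{lem:lin}
The model is finitely identified if and only if, for generic $\bt$, every element of $\ker\cT$ is diagonal.
\end{lem}
\begin{proof}
A tangent vector that preserves $\bm B$ has $\delta\bm F=\bm N\bm F$, where row $i$ of $\bm N$ lies in $V_i$ and $\bm N(\bm I_k-\bm A_0)$ has zero diagonal. It also preserves $\bS$ if and only if
\[
\bm N\bO+\bO\bm N^\top=\delta\bm D+\delta\bL\,\bL^\top+\bL\,\delta\bL^\top .
\]
A symmetric matrix $\bm E$ has the form $\bD\bL^\top+\bL\bD^\top$ exactly when $\bm G\bm E\bm G^\top=\bm O$. Hence a suitable $\delta\bL$ exists exactly when the rows of $\bm N\bm D-\delta\bm D/2$ form an element of $\ker\cT$. The condition on the diagonal confines row $i$ of $\bm N$ to a complement of $\bm e_i$ in $V_i$. So these rows range over all of $\bigoplus_i\bm DV_i$, and they are diagonal exactly when $\bm N=\bm O$. Now apply Lemma \ref{lem:fibre} with $\alpha=(\bm B,\bS)$ and $\beta=\bm F$.
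\end{proof}

We use two elementary facts about $\Sy_d$.
\begin{itemize}
\item[(F1)] If the $t$ vectors $\bm g_i$, $i\in J$, are independent, then $\mathcal I_J=\sum_{i\in J}\bm g_i\circ\R^d$ has dimension $\sum_{j\le t}(d+1-j)$. The quotient $\Sy_d/\mathcal I_J$ is the space of symmetric tensors over $\R^d/\spn\{\bm g_i:i\in J\}$.
\item[(F2)] Squares span $\Sy_d$. Hence the square of a generic vector lies outside any given proper subspace.
\end{itemize}
By (F2) and the computation in Lemma \ref{lem:lin}, the codimension of $\mathcal F_n$ in $\Sy_n$ is
\begin{equation}\label{eq:codim}
c(n)=\max\Bigl\{\binom{n-q+1}2-n,\ 0\Bigr\}\ \ (n\ge q),\qquad c(n)=0\ \ (n<q).
\end{equation}

The last lemma is the standard description of a fold. It will produce second solutions that are real and admissible.

\begin{lem}\label{lem:fold}
Let $\Phi(\bm z,\bt)=\bm0$ be a smooth system with as many equations as unknowns $\bm z$, and let $\Phi(\bm0,\bt)=\bm0$ for all $\bt$. Suppose that at $\bt_0$ the kernel of the Jacobian $\partial_{\bm z}\Phi(\bm0,\bt_0)$ is spanned by $\bm z_0\ne\bm0$, and that
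\[
\Phi(\epsilon\bm z_0,\bt_0)=\epsilon^2\bm r+O(\epsilon^3)
\]
with $\bm r$ outside its range. Then, for every $\bt$ near $\bt_0$ with nonsingular Jacobian, there is a solution $\bm z\neq\bm0$. As $\bt\to\bt_0$, it tends to $\bm0$ and the line it spans tends to that of $\bm z_0$.
\end{lem}
\begin{proof}
Write $\bm z=\epsilon\bm z_0+\bm\zeta$, with $\bm\zeta$ in a complement of $\bm z_0$. Solve the components of $\Phi$ along the range for $\bm\zeta=\bm\zeta(\epsilon,\bt)$. Then $\bm\zeta(0,\bt)=\bm0$ and $\partial_\epsilon\bm\zeta(0,\bt_0)=\bm0$. The remaining equation has the form $\epsilon\psi(\epsilon,\bt)=0$, with $\psi(0,\bt_0)=0$ and $\partial_\epsilon\psi(0,\bt_0)\ne0$. Thus $\psi$ has a root $\epsilon(\bt)$ near zero. This root is nonzero when $\psi(0,\bt)\ne0$, that is, when the Jacobian is nonsingular.
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}
\begin{proof}[Proof of (i)]
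Suppose that $\sigma_t<0$ for some $t\le d$, and let $J$ index the $t$ largest $n_i$. The map $\cT$ sends $\bigoplus_{i\in J}\bm DV_i$ into $\mathcal I_J$, which has smaller dimension by (F1). So it has a nonzero kernel element supported on $J$. This element is not diagonal, because the squares of independent vectors are independent.

If $\sigma_t<0$ for some $t>d$, then $\sigma_k<0$, so $\ker\cT\ne\{\bm0\}$. By (F2), the squares of $\bm g_1,\ldots,\bm g_k$ are independent or span $\Sy_d$. In the first case no nonzero kernel element is diagonal. In the second, any non-diagonal element of the domain can be corrected by a diagonal one so as to lie in the kernel. Such an element exists because $n_{(1)}\ge2$. Lemma \ref{lem:lin} completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
We show that \eqref{eq:order} makes $\cT$ generically injective. In the simultaneous case, this amounts to the theorem of \citet{BO} on partial interpolation by quadrics. We give an argument that covers both cases.

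Let $E_i=\R^k$ in the simultaneous case and $E_i=\spn(\bm e_1,\ldots,\bm e_i)$ in the recursive case. By disjointness, the spaces $\bm DV_i$ are generic $n_i$-dimensional subspaces of $E_i$ containing $\bm e_i$, chosen independently of each other and of $\bm G$. Let $\mathcal S$ be the span of the $k$ squares. By Proposition \ref{prop:rado}, it suffices to prove
\begin{equation}\label{eq:rado}
\dim\Bigl(\mathcal S+\sum_{i\in J}\bm g_i\circ\bm GE_i\Bigr)\ge k+\sum_{i\in J}(n_i-1)
\end{equation}
for every $J$, including $J=\emptyset$.

List $J$ as $i_1>i_2>\cdots$. Let $t\le\min(|J|,d)$ be maximal such that $\dim E_{i_j}\ge d+1-j$ for all $j\le t$. Any $d$ of the $\bm g_i$ are independent, so for $j\le t$ the space $\bm GE_{i_j}$ spans $\R^d$ modulo $\bm g_{i_1},\ldots,\bm g_{i_{j-1}}$. The first $t$ summands therefore add up to $\mathcal I_{\{i_1,\ldots,i_t\}}$, which is $\Sy_d$ if $t=d$.

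If $t<\min(|J|,d)$, the pattern is recursive and $i_{t+1}<d-t$. The products $\bm g_i\circ\bm g_j$, $j\le i\le i_{t+1}$, are then independent in the quotient. Applying (F2) to the remaining squares, we find in all cases that the left side of \eqref{eq:rado} is at least
\[
\min\Bigl\{\binom{d+1}2,\ \sum_{j\le t}(d+1-j)+(k-t)+\sum_{j>t}(i_j-1)\Bigr\}.
\]
The first term is at least the right side of \eqref{eq:rado}, because $\sigma_k\ge0$. This settles the case $t=d$. For $t<d$, so is the second term, because $\sigma_t\ge0$ and, in the recursive case, $n_i\le i$.
\end{proof}

For (iii), relabel the equations so that $n_1\ge\cdots\ge n_k$. Put $K=\{\tau+1,\ldots,k\}$, $k'=k-\tau$ and $d'=d-\tau$.

\begin{proof}[Proof of sufficiency in (iii)]
Fix generic $(\bm D,\bL)$, and let $\bm M$ belong to an equivalent parameter.

\emph{Step 1: $\bm m_i=\bm e_i$ for $i\in K$.} In the exceptional case $n_i=1$ on $K$, and there is nothing to prove. Otherwise, fix a nonempty $J\subset K$ and put $t=|J|$. Let $\mathcal X_J$ be the set of tuples $(\bm m_i)_{i\in J}$, with $\bm m_i\notin\R\bm e_i$, that together with the $\bm e_i$, $i\in K\setminus J$, are independent and have $\bO$-Gram matrix in $\mathcal F_{k'}$.

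By Lemma \ref{lem:fibre}, among symmetric matrices that agree with $\bO$ on the block $K\setminus J$, those in $\mathcal F_{k'}$ have codimension $c(k')-c(k'-t)$. The map from the tuple to the other Gram entries is a submersion, since the vectors are independent. So $\mathcal X_J$ has codimension at least $c(k')-c(k'-t)$. We claim that
\[
c(k')-c(k'-t)>\sum_{i\in J}(n_i-1).
\]
By \eqref{eq:codim}, this follows from $\sigma_{\tau+t}>0$ if $c(k'-t)>0$, and from $\sigma_k>0$ otherwise.

Thus $\mathcal X_J$, taken modulo the scaling of each vector, has dimension less than $\sum_{i\in J}(k-n_i)$. For each of its points, the condition $\bm m_i\in V_i$ has codimension $k-n_i$ among the subspaces $V_i$ containing $\bm e_i$. Hence, for generic $(V_i)$, no point of any $\mathcal X_J$ lies in $\prod_{i\in J}V_i$. So $\bm m_i\in\R\bm e_i$ on $K$, and the unit diagonal of $\tilde{\bm F}$ gives $\bm m_i=\bm e_i$.

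\emph{Step 2: the loadings on $K$.} The two parameters share the block $\bO_{KK}$. If $q\ge1$, then either $k'<\binom{d'+1}2$ and Proposition \ref{prop:btb} applies, or $(k',q)=(3,1)$ and the three off-diagonal entries determine the loadings up to sign. After a rotation, $\tilde\bL_K=\bL_K$, and this matrix has rank $q$.

\emph{Step 3: the rows $j=\tau,\ldots,1$.} Suppose that the rows and loadings agree on $R=\{j+1,\ldots,k\}$. Write $\bO_R$ for the rows of $\bO$ in $R$, and $\bm\lambda_j^\top$ for row $j$ of $\bL$. By \eqref{eq:M}, $\bO_R\bm m_j=\bL_R\tilde{\bm\lambda}_j$. The vectors $\bm m$ with $\bO_R\bm m\in\col\bL_R$ form a subspace of codimension $d-j$ that contains $\bm e_j$. A generic $V_j$ of dimension $d+1-j$ meets it only in $\R\bm e_j$. Hence $\bm m_j=\bm e_j$ and $\tilde{\bm\lambda}_j=\bm\lambda_j$.
\end{proof}

\begin{proof}[Proof of necessity in (iii)]
By (i), we may assume \eqref{eq:order}. Suppose that $\sigma_t=0$ for some $t>\tau$, and that we are not in the exceptional case. We construct a point $\bt_0$ to which Lemma \ref{lem:fold} applies. It has $\bm A_0=\bm O$ and $\bm D=\bm I_k$. By disjointness, any subspaces $V_i\ni\bm e_i$ of dimensions $n_i$ can be realized, with $\bm A$ small enough for stability. They depend smoothly on $\bt$ near $\bt_0$.

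\emph{Case 1: $\sigma_t=0$ for some $\tau<t\le d$.} By Proposition \ref{prop:landau}, the numbers $n_i-1-(d-t)$, $i\le t$, are the out-degrees of a tournament. Since $t>\tau$, the tournament is not transitive, so it has a cycle $a\to b\to c\to a$.

Let $R=\{t+1,\ldots,k\}$, and choose $\bL$ with $\bL_R$ of rank $q$. Keep the rows and loadings in $R$ fixed. For $i\le t$, the unknowns are $\tilde{\bm\lambda}_i$ and $\bm m_i\in V_i$ with $i$th entry one. The equations are
\begin{equation}\label{eq:case1}
\bO_R\bm m_i=\bL_R\tilde{\bm\lambda}_i,\qquad\bm m_i^\top\bO\bm m_j=\tilde{\bm\lambda}_i^\top\tilde{\bm\lambda}_j\quad(j<i\le t).
\end{equation}
The system is square because $\sigma_t=0$. Any solution near $(\bm e_i,\bm\lambda_i)_{i\le t}$ satisfies \eqref{eq:M}.

The subspace $\{\bm m:\bO_R\bm m\in\col\bL_R\}$ has codimension $d-t$ and contains $\bm e_1,\ldots,\bm e_t$. Let $V_i$ be spanned by a complement of this subspace, by $\bm e_i$, and by the $\bm e_j$ with $i\to j$. For the three arcs of the cycle, however, use
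\[
\bm h_a=\bm e_b-\bm e_c,\qquad\bm h_b=\bm e_c-\bm e_a,\qquad\bm h_c=\bm e_a-\bm e_b
\]
in place of $\bm e_b,\bm e_c,\bm e_a$. The linear equations in \eqref{eq:case1} remove the complement and determine $\tilde{\bm\lambda}_i$. The other equations then read $\bm m_i^\top\bm m_j=0$.

In the linearized system, the coefficient of each arc outside the cycle must vanish, and the three coefficients on the cycle must be equal. So the kernel is spanned by $(\bm h_a,\bm h_b,\bm h_c)$. The sum of the three equations of the cycle vanishes to first order. Its second-order term along the kernel is
\[
\bm h_a^\top\bm h_b+\bm h_b^\top\bm h_c+\bm h_c^\top\bm h_a=-3 .
\]
Hence Lemma \ref{lem:fold} applies. The Jacobian of \eqref{eq:case1} is nonsingular for generic $\bt$, since a kernel vector would give a nonzero element of $\ker\cT$. So almost every $\bt$ near $\bt_0$ has a second value of $\bm F$.

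\emph{Case 2: $\sigma_t>0$ for all $\tau<t\le d$.} Since $\sigma_t$ is strictly decreasing for $t\ge d$, we have $q\ge1$ and $\sigma_k=0$. Thus $\sum_{i\in K}n_i=\binom{d'+1}2$, and the sum has $d'+q$ terms. This forces $d'\ge2$, and $d'=2$ is the exceptional case. So $d'\ge3$. Also $n_i<d'$ on $K$, because $\sigma_{\tau+1}>0$.

Fix a nonsingular indefinite $\bm S\in\Sy_{d'}$. Its real isotropic cone is Zariski dense in an irreducible quadric. For $i\in K$, choose $\gb_i$ generically on this cone, and put $\gb_i^\perp=\{\bm h:\gb_i^\top\bm S\bm h=0\}$. Let $H_i$ be spanned by $\gb_i$ and $n_i-1$ generic vectors of $\gb_i^\perp$.

\emph{Claim.} Up to scale, there is exactly one nontrivial relation $\sum_{i\in K}\gb_i\circ\bar{\bm h}_i=\bm O$ with $\bar{\bm h}_i\in H_i$. In it, every $\bar{\bm h}_i$ is nonzero, and $\bar{\bm h}_i\notin\R\gb_i$ when $n_i\ge2$.

Multiply each $\gb_i$ by the spanning vectors of $H_i$. The resulting $\binom{d'+1}2$ products lie in the hyperplane $\tr(\bm S\,\cdot)=0$, so a relation exists. Now delete one product for some $i$: the square if $n_i=1$, and one of the others if $n_i\ge2$. The claim follows if the remaining products are always independent. We check this with Proposition \ref{prop:rado}. Let $k''$ be the number of remaining squares.

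These squares are independent, because the squares of isotropic vectors span the hyperplane. Next, let $J$ be a set of $t\ge1$ indices with $n_i\ge2$. Since $\gb_i^\top\bm S\gb_j\ne0$ for $i\ne j$, the space $\gb_i\circ\R^{d'}$ is spanned by $\gb_i\circ\gb_i^\perp$ and any one product $\gb_i\circ\gb_j$. Hence $\sum_J\gb_i\circ\gb_i^\perp$ has codimension at most one in $\sum_J\gb_i\circ\R^{d'}$. For $t\ge d'$, it is therefore the whole hyperplane. For $t<d'$, the other $\gb_j$ are generic modulo $\spn\{\gb_i:i\in J\}$, because projection from a point of the quadric is dominant. Together with the squares, the sum then has dimension at least
\[
\min\Bigl\{\binom{d'+1}2,\ \sum_{j\le t}(d'+1-j)+k''-t\Bigr\}-1 .
\]
The first alternative is the total number of remaining products. The second is at least $k''+\sum_J(n_i-1)$, since $\sigma_{\tau+t}\ge1$. This proves the claim.

We now lift this configuration to $\R^d=\R^\tau\oplus\R^{d'}$. Let $\bm g_i$ be the $i$th unit vector for $i\le\tau$, and let $\bm g_i=(\bm c_i,\gb_i)$ for $i\in K$, with generic $\bm c_i$. Choose $\bL$ with $\col\bL=\ker\bm G$, and let $\bar{\bm G}$ consist of the last $d'$ rows of $\bm G$. For $i\le\tau$, put $V_i=\spn(\bm e_i,\ldots,\bm e_d)$. For $i\in K$, let $V_i\ni\bm e_i$ be any subspace that $\bar{\bm G}$ maps isomorphically onto $H_i$.

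The map $\cT$ sends $\bigoplus_{i\le\tau}V_i$ bijectively onto $\mathcal I_{\{1,\ldots,\tau\}}$. By (F1) and the claim, $\ker\cT$ is one-dimensional. Let $\bm N$ be the matrix whose rows are a generator, so that $\bar{\bm G}\bm N^\top\bm e_i=\bar{\bm h}_i$ on $K$. Put $P=\{i\in K:n_i\ge2\}$.

The matrix $\bm N$ is not diagonal. This is clear if $P\ne\emptyset$. If $P=\emptyset$, then $\tau\ge1$, and a diagonal $\bm N$ would give $\sum_KN_{ii}\bm c_i\gb_i^\top=\bm O$. This fails for generic $\bm c_i$, since the $N_{ii}$ are fixed by the claim.

Write $\bm N+\bm N^\top=\bD\bL^\top+\bL\bD^\top$ and $\bm\Gamma=\bar{\bm G}\bD$. We can arrange that
\begin{equation}\label{eq:Gam}
\bm\Gamma^\top\bm S\bm\Gamma\ne\bm O .
\end{equation}
If $|P|\le1$, then for $j\in K\setminus P$ the vector $\bm\Gamma\bm\lambda_j=\bar{\bm G}(\bm N+\bm N^\top)\bm e_j$ is a nonzero multiple of $\gb_j$ modulo $\spn\{\gb_i:i\in P\}$. Thus $\bm\Gamma$ has rank at least $d'-1>d'/2$, and its columns cannot span a totally isotropic subspace. If $|P|\ge2$, we may add any $\bm z_i^\top\bL^\top$ to row $i\in P$ of $\bm N$ by changing the lift $V_i$. This adds $\sum_P\gb_i\bm z_i^\top$ to $\bm\Gamma$. The left side of \eqref{eq:Gam} becomes a polynomial in the $\bm z_i$ with nonzero quadratic part $\sum_{i\ne j}(\gb_i^\top\bm S\gb_j)\bm z_i\bm z_j^\top$. So \eqref{eq:Gam} holds for some lift.

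Fix a nonsingular $q\times q$ principal block of $\bL\bL^\top$. For $\bm M$ with rows in the $V_i$, let $\Phi(\bm M,\bt)$ be the Schur complement of the corresponding block of $\bm M\bO\bm M^\top-\bm D$. The system $\Phi=\bm O$ is square because $\sigma_k=0$, and its solutions near $\bm I_k$ satisfy \eqref{eq:M}. Up to a change of basis of $\R^d$, the derivative of the Schur complement at $\bL\bL^\top$ is $\bm E\mapsto\bm G\bm E\bm G^\top$. Hence the Jacobian of $\Phi$ is $\cT$, up to isomorphisms. At $\bt_0$ and $\bm M=\bm I_k+\epsilon\bm N$,
\[
\bm M\bO\bm M^\top-\bm I_k=(\bm M\bL+\epsilon\bD)(\bm M\bL+\epsilon\bD)^\top+\epsilon^2\bm E_2,
\]
where
\[
\bm E_2=\bm N\bm N^\top-\bm N\bL\bD^\top-\bD\bL^\top\bm N^\top-\bD\bD^\top .
\]
So the second-order term of $\Phi$ is $\bm G\bm E_2\bm G^\top$. It lies outside the range of $\cT$ if $\tr(\bm S\bar{\bm G}\bm E_2\bar{\bm G}^\top)\ne0$.

Replace $(\bL,\bD)$ by $(\bL\bm R^{-\top},\bD\bm R)$, with $\bm R$ nonsingular. This leaves $\cT$ and $\bm N$ unchanged, and it alters the trace only through the term $-\tr(\bm R^\top\bm\Gamma^\top\bm S\bm\Gamma\bm R)$. By \eqref{eq:Gam}, the trace is nonzero for some $\bm R$. Lemma \ref{lem:fold} now gives a second solution $\bm M$ for almost every $\bt$ near $\bt_0$. It is not diagonal, since the direction of $\bm M-\bm I_k$ is close to that of $\bm N$.
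\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
We first reduce the problem to a sparse polynomial system.

\emph{Coordinates.} Write $\bS=\bm H\bm H^\top$, with $\bm H$ lower triangular and positive on the diagonal, and put $\bl=\bm H^{-1}\bm Q\bL\in\R^k$. Then
\[
\bm Q\bm D\bm Q^\top=\bm H(\bm I_k-\bl\bl^\top)\bm H^\top .
\]
If we ignore all zeros other than triangularity, the parameters with a given $(\bm B,\bS)$ therefore correspond one to one to the vectors $\bl$ with $\|\bl\|<1$.

Put $P_i=1-\sum_{j<i}\ell_j^2$. By the Sherman--Morrison formula, row $i$ of the inverse Cholesky factor of $\bm I_k-\bl\bl^\top$ is proportional to $P_i\bm e_i^\top+\ell_i\sum_{j<i}\ell_j\bm e_j^\top$. Hence, if $\bm b$ is column $c$ of the observable matrix $\bm H^{-1}(\bm I_k,-\bm B)$,
\begin{equation}\label{eq:zero}
F_{ic}=0\quad\Longleftrightarrow\quad P_ib_i+\ell_i\sum_{j<i}\ell_jb_j=0 .
\end{equation}
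The same formula shows that $\lambda_i\ne0$ exactly when $\ell_i\ne0$. We assume from now on that no $\ell_i$ vanishes. Since $k\ge3$, the matrix $\bO$ then determines $\bL$ up to sign. So an equivalent parameter has $\tilde{\bm F}=\bm F$ if and only if $\tilde\bl=\pm\bl$.

Zeros that precede the first $*$ of a column only say that $b_i=0$, and they do not restrict $\bl$. For the others, divide \eqref{eq:zero} by $\ell_i$ and subtract the equation of the preceding marked zero, if there is one. This gives one equation for each segment $[a,z]$:
\begin{equation}\label{eq:seg}
\sum_{j=a}^zb_j\varphi_j(\bl)=0,\qquad
\varphi_j=\begin{cases}\ell_j&\text{if }\omega_j=*,\\ P_z/\ell_z&\text{if }j=z,\\ -P_{a+1}/\ell_a&\text{if }j=a\text{ and }\omega_a=0.\end{cases}
\end{equation}
Define
\[
\rho_j=\frac{\ell_{j+1}}{\ell_j},\qquad\kappa_j=\frac{P_{j+1}}{\ell_j\ell_{j+1}},\qquad\nu_j=\frac{P_j}{\ell_j^2}.
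\]
In the four cases of \eqref{eq:steps}, the ratio $\varphi_{j+1}/\varphi_j$ equals $\rho_j$, $-\rho_j^{-1}$, $\kappa_j$ and $-\kappa_j^{-1}$. Moreover, $\kappa_j\rho_j=\nu_j-1$ and $\kappa_j/\rho_j=\nu_{j+1}$, so
\begin{equation}\label{eq:vertex}
\kappa_{j-1}/\rho_{j-1}=1+\kappa_j\rho_j,\quad j=2,\ldots,k-1 .
\end{equation}
Conversely, every real solution of \eqref{eq:vertex} with
\begin{equation}\label{eq:adm}
\kappa_j\rho_j>0\ \text{ for all }j,\qquad\kappa_{k-1}/\rho_{k-1}>1
\end{equation}
comes from exactly one pair $\pm\bl$ in the open unit ball. Indeed, it determines $\nu_1,\ldots,\nu_k>1$. The recursion $P_1=1$, $\ell_j^2=P_j/\nu_j$, $P_{j+1}=P_j-\ell_j^2$ keeps all $P_j$ positive and gives $\ell_{j+1}^2/\ell_j^2=\rho_j^2$. The signs of the $\rho_j$ fix the relative signs.

\emph{The sparse system.} Consider an alternative $\tilde\bl$ without zero entries. Put $\xi_j=\tilde\rho_j/\rho_j$, $\eta_j=\tilde\kappa_j/\kappa_j$ and $\bm w=(\bm\xi,\bm\eta)$. We use monomial notation, with $\bm w^{\bm x_j}=\xi_j$ and $\bm w^{\bm y_j}=\eta_j$. Index the supports as $\mathcal A_e$, $e\in\cE$. Then \eqref{eq:seg} and \eqref{eq:vertex} for $\tilde\bl$ become
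\begin{equation}\label{eq:sparse}
\sum_{\bm\alpha\in\mathcal A_e}\gamma_{e\bm\alpha}\bm w^{\bm\alpha}=0\quad(e\in\cE),\qquad\text{where }\sum_{\bm\alpha\in\mathcal A_e}\gamma_{e\bm\alpha}=0 .
\end{equation}
The true parameter is $\bm w=\bm1$. For a segment, the coefficients are the numbers $b_j\varphi_j(\bl)$. For the fixed support \eqref{eq:fixed}, they are $(1,-\nu_j,\nu_j-1)$.

Up to one scale factor for each equation, these coefficients vary freely. To see this, take as coordinates for $\bt$ the vector $\bl$ and, in every column, the entries $b_j$ with $\omega_j=*$. The other entries follow from \eqref{eq:zero}. The $\nu_j$ are arbitrary in $(1,\infty)$. The coefficients of a segment are determined up to scale by the ratios $b_j\varphi_j/(b_a\varphi_a)$, $a<j<z$, and each ratio contains a new free coordinate $b_j$. Stability can be achieved by rescaling the columns of $\bm A$, which does not change these ratios.

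Consequently, a property of generic $\bm\gamma$ holds for almost every $\bt$. In addition, any nonempty open set of real $\bm\gamma$ with $\nu_2,\ldots,\nu_{k-1}>1$ is met, up to the scale factors, by a nonempty open set of parameters, and $\nu_k$ can be taken as large as we wish.

\begin{proof}[Proof of (i)]
By Lemma \ref{lem:fibre}, finite identification holds exactly when the Jacobian of \eqref{eq:sparse} at $\bm1$ generically has rank $2k-2$. Its row $e$ is $\bm r_e=\sum_{\bm\alpha}\gamma_{e\bm\alpha}\bm\alpha$, a generic vector of $\spn\mathcal A_e$.

The common kernel of the $k-2$ fixed rows is parametrized by $\bm X\in\R^k$ through
\[
\mathrm d\eta_j+\mathrm d\xi_j=\frac{X_j}{\nu_j-1},\qquad\mathrm d\eta_j-\mathrm d\xi_j=\frac{X_{j+1}}{\nu_{j+1}} .
\]
On this kernel, $\mathrm d\xi_j$ and $\mathrm d\eta_j$ are two independent linear forms in $(X_j,X_{j+1})$, each with both coefficients nonzero. The row of a segment is a generic combination of the forms of its links. By the multilinearity of minors, the rank is full if and only if one link can be chosen from each segment so that the chosen forms force $\bm X=\bm0$.

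On a connected component of the chosen links, one form for each link leaves a line spanned by a vector without zero entries. This line is removed exactly when some link occurs with both types. That is the stated criterion. The same description applies to the vectors $\bm e_j-\bm e_{j+1}$ for type $x$ and $\bm e_j+\bm e_{j+1}$ for type $y$. Deciding whether $k$ independent vectors of this kind can be drawn from distinct segments is a matroid intersection problem, which is solvable in polynomial time \citep{Edm}.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $n=2k-2$. By assumption, the rows $\bm r_e$ have rank $n$. By Lemma \ref{lem:fibre}, for almost every $\bt$ no equivalent parameter has a zero entry in $\tilde\bl$. So \eqref{eq:sparse} accounts for all equivalent parameters. Let $\cE_0$ index the redundant supports, and put $\cE_1=\cE\setminus\cE_0$.

\emph{Step 1: the redundant equations.} For $\bm w\in(\C^*)^n$, let $I(\bm w)$ be the set of $e$ such that $\bm w^{\bm\alpha}=1$ for all $\bm\alpha\in\mathcal A_e$. Fix $I\subset\cE$, and let $r_I$ be the dimension of the span of its supports. The points with $I(\bm w)=I$ form an open subset of the group
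\[
\mathbb G_I=\{\bm w:\bm w^{\bm\alpha}=1\text{ for all }\bm\alpha\in\mathcal A_e,\ e\in I\},
\]
which has dimension $n-r_I$. At such a point, each equation outside $I$ imposes one nontrivial linear condition on its own coefficients. So for generic $\bm\gamma$, a solution with $I(\bm w)=I$ can exist only if $|\cE\setminus I|\le n-r_I$. In that case, deleting any row outside $I$ leaves rank at most $n-1$, and hence $\cE_0\subset I$. Thus every complex solution lies in $\mathbb G_{\cE_0}$, that is, it satisfies $\bm w^{\bm\alpha}=1$ on $\cK_0$.

No linear relation among the rows involves $\cE_1$. For $e\in\cE_0$, the row $\bm r_e$ therefore lies in the span of the other rows of $\cE_0$. Since $\bm r_e$ is generic, so does all of $\mathcal A_e$. It follows that $\cK_0$ has rank $n-|\cE_1|$, and that the rows of $\cE_1$ are independent modulo its span.

\emph{Step 2: sufficiency.} Suppose that all solutions satisfy $\bm w^{\bm\alpha}=1$ on $\cK$, and consider an elimination step. After multiplication by monomials, its $h$ equations are homogeneous linear equations in the same $h+1$ monomials. Their coefficient matrix has rank $h$, because its rows map linearly to the $\bm r_e$ modulo the span of $\cK$. It annihilates $(1,\ldots,1)^\top$. The $h+1$ monomials are therefore equal at every solution, and $\bm w^{\bm\alpha}=1$ on the $h$ supports. If the steps reach $\Z^n$, the only solution is $\bm w=\bm1$.

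\emph{Step 3: from complex solutions to admissible ones.} We show that global identification implies that, for generic $\bm\gamma$, the only solution in $(\C^*)^n$ is $\bm1$. Suppose not. Then, for some $I$ and some component $\mathbb G$ of $\mathbb G_I$, the variety
\[
\mathcal J=\{(\bm w,\bm\gamma):\bm w\in\mathbb G,\ \bm w\ne\bm1,\ I(\bm w)=I,\ \text{\eqref{eq:sparse} holds}\}
\]
projects dominantly onto the space of coefficients. It is a vector bundle over an open subset of $\mathbb G$, so it is smooth and irreducible.

The lattice generated by the supports in $I$ is generated by some of the vectors $\bm x_j$, $\bm y_j$ and $\bm y_j\pm\bm x_j$. Hence $\mathbb G_I$ is a product over the links, and each factor is either a connected torus of dimension at most two or the group $\{\pm(1,1)\}$. Let $\mathbb G^+$ be the set of real points of $\mathbb G$ with $\xi_j\eta_j>0$ for all $j$. It is again a product over the links. It is nonempty, and each of its nonempty open subsets is Zariski dense in $\mathbb G$.

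Put $u_j=\eta_{j-1}/\xi_{j-1}$ and $u_j'=\xi_j\eta_j$. The $j$th fixed equation is
\[
\nu_j(u_j-1)=(\nu_j-1)(u_j'-1).
\]
If it belongs to $I$, it leaves $\nu_j$ free. If it does not, then neither $u_j$ nor $u_j'$ is identically one on $\mathbb G$. Otherwise the equation, whose coefficients are generically nonzero on $\mathcal J$, would force both to equal one. Both are therefore nonconstant characters, and they take all positive values on $\mathbb G^+$.

Now $u_j$ depends only on link $j-1$, and $u_j'$ only on link $j$. We can thus choose the links one after another so that
\[
u_j'>u_j>1\quad\text{or}\quad u_j'<u_j<1
\]
for every fixed equation outside $I$. Then $\nu_j=(u_j'-1)/(u_j'-u_j)>1$.

So the real points of $\mathcal J$ with $\bm w\in\mathbb G^+$ and all $\nu_j>1$ form a nonempty open set, which is Zariski dense in $\mathcal J$. At one of them, the projection to the coefficients is a submersion. A bounded neighbourhood of this point projects onto an open set of real $\bm\gamma$, each with a solution $\bm w\ne\bm1$ in $\mathbb G^+$. For large $\nu_k$, this solution satisfies \eqref{eq:adm}. An open set of parameters therefore has a second value of $\bm F$, which is a contradiction.

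\emph{Step 4: necessity.} Let $g$ be the order of the torsion subgroup of $\Z^n/\cK_0$, so that $\mathbb G_{\cE_0}$ has $g$ components. Let $v$ be the mixed volume of the supports of $\cE_1$ in the torsion-free quotient, with $v=1$ if $\cE_1$ is empty. By Proposition \ref{prop:bern}, equations with these supports and unconstrained generic coefficients have $gv$ solutions in $\mathbb G_{\cE_0}$.

The same count holds under the constraints $\sum_{\bm\alpha}\gamma_{e\bm\alpha}=0$. Indeed, translating a system by an element of the identity component preserves its number of solutions. By Step 1, the solution $\bm1$ of a generic constrained system is nondegenerate. Every nearby system therefore has a solution near $\bm1$, and it is a translate of a constrained system.

By Step 3, global identification gives $g=v=1$. If $\cE_1$ is empty, then $\cK_0=\Z^n$. Otherwise, Proposition \ref{prop:eg} provides $h$ supports whose images are translates of sets of vertices of one unimodular $h$-simplex. They are independent modulo $\cK_0$ by Step 1, so they define an elimination step. The edges that they contain span dimension $h$, and hence connect all the vertices. They thus generate the full lattice of the simplex. The new quotient is again torsion-free, and the remaining supports have mixed volume one in it. Repeating the argument, we reach $\Z^n$.
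\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}
\begin{proof}
(i) The selected columns of $\bm B$ equal the first $m$ columns of $\bm Q$ times a nonsingular upper-triangular matrix. The LU factorization is unique, so $\bm Q=\bm L\diag(\bm I_m,\bm Q_{22})$. Therefore
\[
\bm S_{11}=\bm D_1+\bL_1\bL_1^\top,\quad\bm S_{21}=\bm Q_{22}\bL_2\bL_1^\top,\quad
\bm S_{22}=\bm Q_{22}(\bm D_2+\bL_2\bL_2^\top)\bm Q_{22}^\top .
\]
The matrix $\bm S_{21}$ has rank $q$, and $\bm\Pi$ projects onto $\ker\bL_1^\top$. Hence $\bm\Pi\bm S_{11}=\bm\Pi\bm D_1$. The row deletion condition says that $\bm e_j\notin\col\bL_1$, so $\Pi_{jj}>0$ and $\bm D^\circ=\bm D_1$. Since
\[
\bL_1^\top(\bL_1\bL_1^\top+\bm\Pi)^{-1}\bL_1=\bm I_q,
\]
the matrix in the third step equals $\bm Q_{22}\bm D_2\bm Q_{22}^\top$. Thus $f(\bm B,\bS)=\bm Q$.

The argument used only the nonvanishing of the pivots, the rank of $\bm S_{21}$ and the positivity of the $\Pi_{jj}$. These are properties of $(\bm B,\bS)$, so it applies to every equivalent parameter.

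(ii) The estimator $(\hat{\bm B}_T,\hat\bS_T)$ is $\sqrt T$-consistent and asymptotically normal; see \citet[Chapter 3]{Lut}. The zero eigenvalue of $\bm S_{12}\bm S_{21}$ is separated from the others, so $f$ is smooth near the true value. The delta method gives the first claim. The estimate of $\bm S_{21}$ does not depend on $q$ and has error $O_p(T^{-1/2})$. The estimated number of confounders therefore equals $q$ with probability tending to one.

(iii) If the zeros lie in $m$ columns, then $n_i\ge\max(1,i-m)$. For $m\le q$, this gives $n_k\ge2$ and $\sigma_k\le-q<0$. For $m=q+1$ and $q+3\le k\le2q$, it gives $n_k\ge2$ and $\sigma_k\le k-2q-1<0$. Theorem \ref{thm:order}(i) applies in both cases.
\end{proof}

\appendix
\section{Appendix: Results quoted from the literature}
\begin{prop}[\citealp{Rado}]\label{prop:rado}
Let $U_0,U_1,\ldots,U_k$ be subspaces of a finite-dimensional real vector space. For $i\ge1$, choose $r_i$ generic vectors in $U_i$. They are jointly independent modulo $U_0$ if and only if, for all $J\subset\{1,\ldots,k\}$,
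\[
\dim\Bigl(U_0+\sum_{i\in J}U_i\Bigr)\ge\dim U_0+\sum_{i\in J}r_i .
\]
\end{prop}

\begin{prop}[\citealp{Lan}]\label{prop:landau}
Integers $r_1\ge\cdots\ge r_t$ are the out-degrees of a tournament if and only if $\sum_{j\le i}r_j\le\sum_{j\le i}(t-j)$ for all $i$, with equality for $i=t$.
\end{prop}

\begin{prop}[\citealp{BtB}]\label{prop:btb}
Let $q<n$ and $(n-q)^2>n+q$. For almost every positive diagonal $n\times n$ matrix $\bm D$ and $\bL\in\R^{n\times q}$, the matrix $\bm D+\bL\bL^\top$ has only one decomposition into a positive diagonal matrix and a positive semidefinite matrix of rank at most $q$.
\end{prop}

Mixed volumes are normalized so that $n$ copies of a unimodular $n$-simplex have mixed volume one. The mixed volume of finite sets is that of their convex hulls.

\begin{prop}[\citealp{Bern}]\label{prop:bern}
The number of common zeros in $(\C^*)^n$ of $n$ Laurent polynomials with given finite supports and generic coefficients equals the mixed volume of the supports.
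\end{prop}

\begin{prop}[\citealp{EG}]\label{prop:eg}
Suppose that $n\ge1$ lattice polytopes in $\R^n$ have mixed volume one. Then, for some $h\ge1$, there are $h$ of them that are translates of faces of one $h$-dimensional unimodular simplex in an $h$-dimensional rational subspace $U$, and the images of the others in $\R^n/U$ have mixed volume one.
\end{prop}

\end{document}
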